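# Oracle complexity of composed convex problems and of the multiobjective location model with sets as existing facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize $f(g_1(x),\dots,g_m(x))$ over a Euclidean ball of radius $R$. The outer function $f$ is known, convex, componentwise increasing and $1$-Lipschitz for the maximum norm. The inner functions are convex and $G$-Lipschitz, and one query returns a value and a subgradient of one of them. For every such $f$ and $0<\varepsilon<GR$, a randomized method finds an $\varepsilon$-optimal point and a dual certificate with $\tilde O(m(GR/\varepsilon)^{2/3}+(GR/\varepsilon)^2)$ queries in expectation. This order was known for the maximum and for some other special outer functions.

For the Euclidean location model with $m$ convex sets as existing facilities, $\tilde O(m(R/\varepsilon)^{2/3}+\sqrt m\,R/\varepsilon)$ projections suffice for every normalized monotonic norm. The same bound holds for the scalarizations of any number of such objectives. In high dimension it is optimal for the minimax problem, up to logarithms. For sufficiently small $\varepsilon$ we also determine the complexity of every weighted sum of the Weber and minimax objectives with equal facility weights. Only oracle calls are counted, not arithmetic operations.

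**Keywords**: composed convex functions, multiobjective duality, location problems, monotonic norms, oracle complexity, Weber problem, minimax problem

Wanka, Boţ and Vargyas [13] developed a duality theory for multiobjective problems whose criteria are convex increasing functions of a common convex vector function. Their main application is the location of a new facility when the existing facilities are convex sets and the criteria are monotonic norms of the distance vector. Recent optimality conditions for such models can be found in [8]. The purpose of this paper is to determine how much information about the facilities is needed to construct primal and dual solutions to a given accuracy.

Write $\alpha=GR/\varepsilon$, and let $\tilde O$ suppress logarithmic factors. For a general outer function, the subgradient method uses $O(m\alpha^2)$ queries. If projections onto the facilities are available, Nesterov's smoothing [12] uses $\tilde O(m\alpha)$ of them.

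Better bounds are known for special outer functions. Sums were settled by Woodworth and Srebro [14]. For the maximum, Carmon, Jambulapati, Jin and Sidford [5] found that the coefficient of $m$ is $\alpha^{2/3}$, and Asi et al. [2] obtained $\tilde O(m\alpha^{2/3}+\alpha^2)$. Maxima of smooth functions are treated in [5] and [6]. Carmon and Hausler [3] reached $\tilde O(m\alpha^{2/3}+\alpha^2)$ for distributionally robust problems with group or divergence structure. Their technique leaves open the case of an arbitrary uncertainty set, which is the case of an arbitrary monotonic norm. These methods rely on explicit dual weights that change only by a constant factor when $x$ moves in a small ball.

We show that, as far as queries are concerned, no special structure is needed. Theorem 1 holds for every Lipschitz convex increasing outer function. For smooth inner functions it also matches, up to logarithms, the lower bound proved for the maximum in [5].

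The method confines the dual weights to an entropy ball of radius about $\tau$ and the primal variable to a ball of radius $\sqrt\tau$. Inside the entropy ball, the weights lie within a factor two of the center, except for a total mass of about $\tau$. Proposition 2 uses this to solve the local problem to accuracy about $\tau^{3/2}$ through logarithmically many problems with fixed weights. About $1/\tau$ local problems solve the global one, which explains the exponent $2/3$.

The outer iteration is an extragradient scheme in the sense of [10]. It uses the contracted functions of [7] and a damped step as in [4]. Steps controlled by primal-dual movement were used for matrix games in [9]. The new ingredient is the solution of the local problem for an arbitrary outer function.

Sections 1–3 contain the general result. Sections 4 and 5 apply it to the multiobjective problem and to the location model, and Section 6 proves the lower bound.

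# 1 The optimization problem with a composed convex objective function

Let $(X,\|\cdot\|)$ be a finite-dimensional real normed space and let $C\subseteq X$ be nonempty, compact and convex. Fix $z_0\in C$ and a function $\omega$, continuously differentiable near $C$. We assume that $D(x,z)=\omega(x)-\omega(z)-\langle\nabla\omega(z),x-z\rangle$ satisfies

$$D(x,z)\ge\tfrac12\|x-z\|^2,\qquad D(x,z_0)\le\tfrac12R^2\qquad(x,z\in C).$$

In the *Euclidean case* the norm is Euclidean and $\omega=\frac12\|\cdot\|^2$. The assumption then says that $C$ lies in the ball of radius $R$ around $z_0$.

Let $g_1,\dots,g_m:X\to\mathbb R$ be convex and $G$-Lipschitz. Let $f:\mathbb R^m\to\mathbb R$ be convex and componentwise increasing, with

$$|f(y)-f(y')|\le\|y-y'\|_\infty. \tag{1}$$

We consider the problem

$$(P)\qquad \min_{x\in C}f(g(x)),\qquad g=(g_1,\dots,g_m).$$

**Definition 1.** *A query $(j,x)$, with $x\in C$, returns $g_j(x)$ and a subgradient $g_j'(x)$. It thus returns the tangent $g_j(x)+\langle g_j'(x),\cdot-x\rangle$. We write $\underline g_j$ for the maximum of the tangents of $g_j$ obtained so far. A point $\bar x\in C$ is a certified $\varepsilon$-solution if*

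$$f(g(\bar x))\le\min_{x\in C}f(\underline g(x))+\varepsilon .$$

Since $\underline g\le g$, a certified $\varepsilon$-solution is $\varepsilon$-optimal. The data $f$, $C$, $\omega$ and the Lipschitz constants are known. Computations involving only these data and earlier answers are exact and are not counted.

Let $U$ be the domain of the conjugate $f^*$. By monotonicity and (1),

$$U\subseteq\Big\{p\in\mathbb R^m_+:\sum_jp_j\le1\Big\},\qquad f(y)=\max_{p\in U}\{\langle p,y\rangle-f^*(p)\}.$$

Fix $w\in\mathbb R^m_+$ and $\mu\in(0,1]$ such that $p\ge w$ and $\sum_j(p_j-w_j)\le\mu$ for all $p\in U$. The choice $w=0$, $\mu=1$ is always possible. Smaller values of $\mu$ will be used in Section 6.

**Theorem 1.** *Let $0<\varepsilon<GR$ and $\alpha=GR/\varepsilon$.*

*(a) A randomized algorithm returns a certified $\varepsilon$-solution of $(P)$ with probability one, using an expected number of queries*

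$$O\big(m(1+\mu\alpha)^{2/3}\log^2(m+\alpha)+\alpha^2\big).$$

*(b) In the Euclidean case, suppose also that every $g_j$ has an $L$-Lipschitz gradient, and put $\beta=LR^2/\varepsilon$. Then the expected number of queries can be made*

$$O\Big(\big(m+m\min\{(\mu\alpha)^{2/3},(\mu\beta)^{1/3}\}+\min\{\alpha^2,\sqrt{m\beta}\}\big)\log^3(m+\alpha+\beta)\Big).$$

*The implied constants are absolute.*

After rescaling we may assume $G=R=1$, and we do so in Sections 1–3. In case (a) we put $L=\infty$.

Let $J$ be the set of indices $j$ such that $p_j>w_j$ for some $p\in U$. Let $U^\circ=\{q\in U:q_j>w_j\text{ for all }j\in J\}$. With $\varphi(t)=t\log t-t+1$, define

$$K(p,q)=\sum_{j\in J}(q_j-w_j)\,\varphi\Big(\frac{p_j-w_j}{q_j-w_j}\Big)\qquad(p\in U,\ q\in U^\circ),$$

and put $H=\mu(1+\log 2m)$.

**Proposition 1.**

*(i) There is $q_0\in U^\circ$ with $K(p,q_0)\le H$ for all $p\in U$.*

*(ii) For $p\in U$ and $q\in U^\circ$,*

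$$\sum_j(p_j-2q_j)^+\le K(p,q),\qquad\sum_j(q_j/2-p_j)^+\le K(p,q).$$

*(iii) Let $\psi=a(f^*-\langle\cdot,y\rangle)$ with $a>0$, and let $q\in U^\circ$. Then $\psi+K(\cdot,q)$ has a unique minimizer $q^+$. It belongs to $U^\circ$, and*

$$\psi(q^+)-\psi(p)\le K(p,q)-K(p,q^+)-K(q^+,q)\qquad(p\in U).$$

*Proof.* If $J$ is empty, then $U=\{w\}$ and there is nothing to prove.

(i) For each $j\in J$ choose a point of $U$ at which $p_j-w_j$ is at least half of its supremum over $U$. Let $q_0$ be the average of these points. Then $p-w\le2m(q_0-w)$ for all $p\in U$, so $K(p,q_0)\le\mu\log2m+\mu$.

(ii) The tangents of $\varphi$ at $1$, $e$ and $1/e$ give $\varphi(t)\ge\max\{0,\,t-2,\,\frac12-t\}$. Apply this to each term of $K$ and use $w\ge0$.

(iii) Existence and uniqueness follow from lower semicontinuity, boundedness of $U$ and strict convexity of $K(\cdot,q)$. Since $\varphi'(0+)=-\infty$, a point outside $U^\circ$ is improved by a small step towards $q$. The inequality is the first-order condition at $q^+$, combined with the three-point identity for the Bregman distance $K$. □

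# 2 The local problem

Fix $\tau\in(0,1]$, $z\in C$ and $q\in U^\circ$, and put $\rho=\tau H$. Define

$$W=\{u\in C:D(u,z)\le\tau/2\},\qquad V=\{p\in U:K(p,q)\le\rho\},$$

$$P(y)=\max_{p\in V}\{\langle p,y\rangle-f^*(p)\}.$$

The sets $W$ and $V$ are convex, and $\|u-z\|\le\sqrt\tau$ on $W$. The function $P$ is convex and increasing, satisfies (1), and obeys $P\le f$.

Let $h_1,\dots,h_m$ be convex $1$-Lipschitz functions accessible by queries. In case (b), suppose that their gradients are $\tau L$-Lipschitz. The local problem is to minimize $P(h(u))$ over $W$.

**Definition 2.** *A cut is a vector $b=(b_1,\dots,b_m)$ of affine functions, where each $b_j$ is a convex combination of queried tangents of $h_j$ at points of $W$. Its value is $\Lambda(b)=\min_{u\in W}P(b(u))$.*

The diameter of $W$ is at most $2\sqrt\tau$. Hence every cut satisfies

$$0\le h_j-b_j\le\Delta:=\min\{4\tau^{1/2},\,2L\tau^2\}\quad\text{on }W. \tag{2}$$

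Given a cut $b$, consider the known convex function

$$\psi_b(u)=P(b(u))-2\langle q,b(u)\rangle,$$

which is $3$-Lipschitz. Our auxiliary problem is to minimize $\psi_b+2\langle q,h\rangle$ over $W$. The unknown functions enter it with fixed weights. For $\hat u\in W$ and a second cut $b'$, define the gap

$$\eta=\psi_b(\hat u)+2\langle q,h(\hat u)\rangle-\min_{u\in W}\{\psi_b(u)+2\langle q,b'(u)\rangle\}. \tag{3}$$

It is nonnegative because $b'\le h$.

**Proposition 2.** *From $b$ and $b'$ one can compute, without further queries, a cut $b^+$ such that*

$$\Lambda(b^+)\ge\tfrac34\Lambda(b)+\tfrac14P(h(\hat u))-\tfrac14\eta-\tfrac54\rho\Delta .$$

*Proof.* Let $M$ be the minimum in (3). By (2) and Proposition 1(ii), every $p\in V$ satisfies

$$\langle p,h(\hat u)-b(\hat u)\rangle\le2\langle q,h(\hat u)-b(\hat u)\rangle+\rho\Delta .$$

Consequently

$$P(h(\hat u))\le M+\eta+\rho\Delta. \tag{4}$$

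By the minimax theorem there are $p^1,p^2\in V$ such that, for all $u\in W$,

$$\langle p^1,b(u)\rangle-f^*(p^1)\ge\Lambda(b),$$

$$\langle p^2,b(u)\rangle-f^*(p^2)+2\langle q,b'(u)-b(u)\rangle\ge M.$$

Put $p=\frac34p^1+\frac14p^2\in V$. Convexity of $f^*$ gives

$$\langle p,b(u)\rangle-f^*(p)+\tfrac12\langle q,b'(u)-b(u)\rangle\ge\tfrac34\Lambda(b)+\tfrac14M. \tag{5}$$

Let $s_j=\min\{p_j,q_j/2\}$ and define

$$b_j^+=b_j+\frac{s_j}{p_j}(b_j'-b_j),$$

with $b_j^+=b_j$ if $p_j=0$. This is a cut, because $0\le s_j\le p_j$.

On $W$ we have $b_j'-b_j\le\Delta$. Proposition 1(ii) gives $\sum_j(q_j/2-s_j)\le\rho$. Therefore

$$\langle p,b^+(u)\rangle\ge\langle p,b(u)\rangle+\tfrac12\langle q,b'(u)-b(u)\rangle-\rho\Delta .$$

Together with (5), this yields $\Lambda(b^+)\ge\frac34\Lambda(b)+\frac14M-\rho\Delta$. Now insert (4). □

The next two propositions produce a small gap.

**Proposition 3.** *Given a cut $b$ and $\bar\eta>0$, one can find $\hat u$ and $b'$ with $\mathbb E\eta\le\bar\eta$ using $O(m+\tau/\bar\eta^2)$ queries.*

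*Proof.* We recall two estimates from [11]. Let $\|\xi_t\|_*\le c_t$ for $t=1,\dots,N$, where the $c_t$ are fixed in advance. Mirror descent starts from $u_1=z$ and sets

$$u_{t+1}=\operatorname*{argmin}_{u\in W}\{\gamma\langle\xi_t,u\rangle+D(u,u_t)\}.$$

With $\gamma=(\tau/\sum_tc_t^2)^{1/2}$ it satisfies

$$\max_{u\in W}\sum_t\langle\xi_t,u_t-u\rangle\le\Big(\tau\sum_tc_t^2\Big)^{1/2}. \tag{6}$$

If the $\xi_t$ are martingale differences, then $\mathbb E\langle\xi_t,u_t-z\rangle=0$. Hence (6) implies

$$\mathbb E\max_{u\in W}\Big\langle\sum_t\xi_t,z-u\Big\rangle\le\Big(\tau\sum_tc_t^2\Big)^{1/2}. \tag{7}$$

Run mirror descent with $\xi_t=\psi_b'(u_t)+2h_{j_t}'(u_t)$, where $j_t=j$ with probability $q_j$. With the remaining probability $1-\sum_jq_j$, omit the second summand. Let $\bar\xi_t$ be the conditional mean of $\xi_t$. Then $\|\xi_t\|_*\le5$ and $\|\bar\xi_t-\xi_t\|_*\le4$. Applying (6) to $\xi_t$ and (7) to $\bar\xi_t-\xi_t$, we obtain

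$$\mathbb E\max_{u\in W}\frac1N\sum_t\langle\bar\xi_t,u_t-u\rangle\le9\sqrt{\tau/N}.$$

Let $\hat u$ be the average of $u_1,\dots,u_N$. Let $\bar b_j$ be the average of the tangents of $h_j$ at these points. By convexity,

$$\psi_b(\hat u)+2\langle q,h(\hat u)\rangle-\psi_b(u)-2\langle q,\bar b(u)\rangle\le\frac1N\sum_t\langle\bar\xi_t,u_t-u\rangle .$$

Computing $\bar b$ would cost $mN$ queries, so we sample it. For each $j$, choose $n_j=1+\lfloor Nq_j\rfloor$ independent uniform times $t\in\{1,\dots,N\}$. Let $b_j'$ be the average of the tangents of $h_j$ at the chosen points. This costs at most $m+N$ queries.

Conditionally on the trajectory, $\langle q,\bar b-b'\rangle$ is a weighted sum of independent affine functions with mean zero. Each of them has slope at most $2$ and absolute value at most $2\sqrt\tau$ at $z$. The squares of the weights sum to $\sum_jq_j^2/n_j\le1/N$. A variance estimate at $z$ and (7) for the slopes give

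$$\mathbb E\max_{u\in W}\langle q,\bar b(u)-b'(u)\rangle\le4\sqrt{\tau/N}.$$

Thus $\mathbb E\eta\le17\sqrt{\tau/N}$. Take $N=\lceil289\,\tau/\bar\eta^2\rceil$. □

For case (b) we use the following theorem of Allen-Zhu [1, Theorem 2.1]. Consider $\psi+\frac1n\sum_{i=1}^n\phi_i$ on a Euclidean space. Suppose that $\psi$ is known, closed and $\nu$-strongly convex, and that the $\phi_i$ are convex with $L'$-Lipschitz gradients. From a starting point with error at most $E_0$, the method of [1] reaches expected error at most $E$ with

$$O\big((n+\sqrt{nL'/\nu})\log(2+E_0/E)\big)$$

evaluations of gradients of single $\phi_i$. All evaluations take place in the domain of $\psi$.

**Proposition 4.** *In case (b), the conclusion of Proposition 3 can also be obtained with*

$$O\Big(\big(m+\tau\sqrt{mL/\bar\eta}\big)\log\big(2+(1+L)/\bar\eta\big)\Big)$$

*queries.*

*Proof.* Put $\nu=\bar\eta/(2\tau)$ and minimize

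$$F(u)=\psi_b(u)+\frac\nu2\|u-z\|^2+2\langle q,h(u)\rangle$$

over $W$. The initial error at $z$ is at most $5$.

Split the term $2q_jh_j$ into $1+\lfloor mq_j\rfloor$ equal parts. This writes $2\langle q,h\rangle$ as the average of at most $2m$ convex functions with $4\tau L$-Lipschitz gradients. Set $s=\min\{1,\bar\eta/(16L\tau^2)\}$. Within the stated number of queries, the cited theorem gives $\hat u\in W$ whose error $E=F(\hat u)-\min_WF$ has expectation at most $s\bar\eta/2$.

Let $b'$ consist of the $m$ tangents at $\hat u$. For $u\in W$ we have $F(\hat u+s(u-\hat u))\ge F(\hat u)-E$. Estimate the left side by convexity of the first two terms of $F$ and smoothness of the third. After division by $s$ this gives

$$\psi_b(\hat u)-\psi_b(u)+2\langle q,h(\hat u)-b'(u)\rangle\le\frac Es+4sL\tau^2+\frac{\nu\tau}2 .$$

Hence $\mathbb E\eta\le\bar\eta/2+\bar\eta/4+\bar\eta/4$. □

**Proposition 5.** *Let $0<\delta\le1/4$ and suppose that $\rho\Delta\le\delta/20$. One can find $\hat u\in W$ and a cut $b$ with*

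$$P(h(\hat u))\le\Lambda(b)+\delta \tag{8}$$

*using $O(m\log(1/\delta)+\tau/\delta^2)$ queries in expectation. In case (b) one can instead use*

$$O\Big(\big(m\log(1/\delta)+\tau\sqrt{mL/\delta}\big)\log\big((1+L)/\delta\big)\Big)$$

*queries in expectation.*

*Proof.* Let $b^0$ consist of the tangents at $z$, and let $\hat u_{-1}$ minimize $P(b^0(\cdot))$ on $W$. By (2), $P(h(\hat u_{-1}))\le\Lambda(b^0)+\Delta$.

Let $S$ be the least integer with $(3/4)^S\le\delta/16$. For $i=0,\dots,S-1$, apply Proposition 3 or 4 to $b^i$ with

$$\bar\eta_i=\frac\delta8\Big(\frac98\Big)^{S-1-i}.$$

This gives a point $\hat u_i$ and a gap $\eta_i$. Proposition 2 then gives the next cut $b^{i+1}$.

Evaluate $h$ at all the points $\hat u_i$, and let $v$ be the smallest of the values $P(h(\hat u_i))$, $-1\le i<S$. Proposition 2 implies

$$v-\Lambda(b^{i+1})\le\tfrac34\big(v-\Lambda(b^i)\big)+\tfrac14\eta_i+\tfrac54\rho\Delta .$$

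Since $\Delta\le4$, iteration yields

$$v-\Lambda(b^S)\le\frac\delta4+5\rho\Delta+Z\le\frac\delta2+Z,\qquad Z=\frac14\sum_{i=0}^{S-1}\Big(\frac34\Big)^{S-1-i}\eta_i .$$

Here $Z\ge0$ and $\mathbb EZ\le\frac\delta{32}\sum_{i\ge0}(27/32)^i=\delta/5$. By Markov's inequality, (8) holds with probability at least $1/2$.

Condition (8) can be checked from the answers already obtained, so we repeat the procedure until it holds. The query bounds follow because $\sum_i\bar\eta_i^{-2}=O(\delta^{-2})$ and $\sum_i\bar\eta_i^{-1/2}=O(\delta^{-1/2})$. □

# 3 The global problem

For $0<\delta\le1/4$ put

$$\tau=\min\Big\{1,\ \max\Big\{\Big(\frac{\delta}{80H}\Big)^{2/3},\Big(\frac{\delta}{40HL}\Big)^{1/3}\Big\}\Big\}. \tag{9}$$

Then $\rho\Delta\le\delta/20$, so Proposition 5 applies.

**Proposition 6.** *Given a certified $4\delta$-solution $x_0$, one obtains a certified $2\delta$-solution by solving $n=\lceil6/\tau\rceil$ local problems to accuracy (8) and making $O(mn)$ further queries.*

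*Proof.* Start from $x_0$, the point $z_0$ of Section 1, the point $q_0$ of Proposition 1, and $\sigma_0=1/\delta$. We describe step $k$, for $0\le k<n$.

*The local problem.* Query all $g_j$ at $x_k$ and set

$$h_j(u)=\frac{g_j((1-\tau)x_k+\tau u)-(1-\tau)g_j(x_k)}{\tau}.$$

These functions satisfy the assumptions of Section 2, and one query to $h_j$ costs one query to $g_j$. If $T$ is the tangent of $g_j$ returned by such a query, the corresponding tangent of $h_j$ is

$$T+\frac{1-\tau}\tau\big(T(x_k)-g_j(x_k)\big)\le T.$$

Every cut therefore satisfies $b\le\underline g$ on $X$.

Solve the local problem with centers $z_k$ and $q_k$, obtaining $\hat u_k$ and $b$. Put $y_k=h(\hat u_k)$ and $\phi_k=P\circ b$. Then

$$P(y_k)\le\min_W\phi_k+\delta,\qquad\phi_k\le f\circ\underline g. \tag{10}$$

*The new centers.* For $a>0$ let

$$q(a)=\operatorname*{argmin}_{p\in U}\{a(f^*(p)-\langle p,y_k\rangle)+K(p,q_k)/H\},$$

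$$z(a)=\operatorname*{argmin}_{u\in C}\{a\phi_k(u)+2D(u,z_k)\}.$$

Adding the three-point inequalities for two values of $a$ shows that these points depend continuously on $a$. They tend to $q_k$ and $z_k$ as $a\to0$. Thus

$$M(a)=K(q(a),q_k)/H+2D(z(a),z_k)$$

is continuous and tends to zero as $a\to0$.

If $M(\tau/\delta)\le\tau$, set $a_k=\tau/\delta$. Otherwise choose $a_k\in(0,\tau/\delta)$ with $M(a_k)=\tau$. Put $q_{k+1}=q(a_k)$ and $z_{k+1}=z(a_k)$. In both cases

$$q_{k+1}\in V,\qquad z_{k+1}\in W,\qquad M(a_k)+a_k\delta\ge\tau. \tag{11}$$

Fix $p\in U$ and $x\in C$, and write $E_k=K(p,q_k)/H+2D(x,z_k)$. Then $E_0\le2$. Proposition 1(iii) and the corresponding inequality for $D$ give

$$a_k\big[\langle p-q_{k+1},y_k\rangle-f^*(p)+f^*(q_{k+1})+\phi_k(z_{k+1})-\phi_k(x)\big]\le E_k-E_{k+1}-M(a_k).$$

By (10) and (11),

$$\langle q_{k+1},y_k\rangle-f^*(q_{k+1})\le P(y_k)\le\phi_k(z_{k+1})+\delta.$$

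Using (10) and (11) once more, we arrive at

$$a_k\big[\langle p,y_k\rangle-f^*(p)-f(\underline g(x))-2\delta\big]\le E_k-E_{k+1}-\tau. \tag{12}$$

This remains true when further tangents are added to $\underline g$.

*The new point.* Put

$$\sigma_{k+1}=\sigma_k+a_k,\qquad\theta=a_k/\sigma_{k+1},\qquad x_{k+1}=x_k+\theta(\hat u_k-x_k).$$

Since $a_k\le\tau\sigma_0$, we have $\theta\le\tau$. Difference quotients of convex functions are increasing, so $g(x_{k+1})-g(x_k)\le\theta(y_k-g(x_k))$ componentwise. Equivalently,

$$\sigma_{k+1}g(x_{k+1})\le\sigma_kg(x_k)+a_ky_k. \tag{13}$$

*Conclusion.* After $n$ steps choose $p\in\partial f(g(x_n))$. Choose $x$ minimizing the final function $f\circ\underline g$ on $C$, and denote the minimum by $\underline v$. Since $p\ge0$, summing (12) and (13) gives

$$\sigma_n\big[f(g(x_n))-\underline v\big]\le\sigma_0\big[f(g(x_0))-\underline v\big]+2\delta\sigma_n+2-n\tau .$$

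The first term on the right is at most $4$, and $n\tau\ge6$. Hence $f(g(x_n))-\underline v\le2\delta$. □

*Proof of Theorem 1.* After one query to each $g_j$ at $z_0$, this point is a certified $1$-solution. Apply Proposition 6 with $\delta=\frac14,\frac18,\dots$, stopping after the first phase with $2\delta\le\varepsilon$. There are $O(\log2\alpha)$ phases, and $\delta>\varepsilon/4$ throughout.

By (9),

$$1/\tau=O\big(1+\min\{(H/\delta)^{2/3},(HL/\delta)^{1/3}\}\big).$$

By Proposition 5, one phase costs

$$O\Big(\frac m\tau\log\frac1\delta+\frac1{\delta^2}\Big)$$

queries in expectation. In case (b) it can instead be carried out with

$$O\Big(\Big(\frac m\tau\log\frac1\delta+\sqrt{\frac{mL}\delta}\Big)\log\frac{1+L}\delta\Big)$$

queries. Sum over the phases, and in case (b) use the better of the two variants. Since $H=\mu(1+\log2m)$, both bounds follow. □

*Remark 1.* For $f=\max$ in high Euclidean dimension, the lower bound of [5] has order

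$$m\min\{\alpha^{2/3},\beta^{1/3}\}+\min\{\alpha^2,\sqrt{m\beta}\}$$

when $\alpha$ and $\beta$ are large. Up to logarithms, the maximum is therefore a hardest outer function satisfying (1).

# 4 The multiobjective problem and its dual

Let $f_1,\dots,f_l$ be convex, componentwise increasing and satisfy (1). Consider

$$\operatorname*{v-min}_{x\in C}\ \big(f_1(g(x)),\dots,f_l(g(x))\big).$$

We use two scalarizations:

$$f_\lambda=\sum_{i=1}^l\lambda_if_i\quad\Big(\lambda\ge0,\ \sum_i\lambda_i=1\Big),\qquad f^v=\max_{1\le i\le l}(f_i-v_i)\quad(v\in\mathbb R^l).$$

The first is the one used in [13]. The second reaches every efficient value, whether or not it is properly efficient. For either choice of $f$, the conjugate dual of [13], adapted to the feasible set $C$, is

$$(D)\qquad\sup_{p\in U,\ s_j\in X^*}\Big\{-f^*(p)-\sum_{j=1}^m(p_jg_j)^*(s_j)+\min_{x\in C}\Big\langle\sum_{j=1}^ms_j,x\Big\rangle\Big\}.$$

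**Theorem 2.** *Let $f=f_\lambda$ or $f=f^v$. Within the bounds of Theorem 1 for $\mu=1$, which do not depend on $l$, one finds $\bar x\in C$ and a feasible point of $(D)$ whose objective values differ by at most $\varepsilon$.*

*No point of $C$ improves all $l$ criteria of $\bar x$ by more than $\varepsilon$. If $f=f^v$ and $v$ is an attainable criterion vector, then $f_i(g(\bar x))\le v_i+\varepsilon$ for every $i$.*

*Proof.* Both scalarizations satisfy the assumptions of Theorem 1. Let $\bar x$ be a certified $\varepsilon$-solution.

Apply the minimax theorem to $f\circ\underline g$. It gives $p\in U$ and convex combinations $b_j$ of the stored tangents of $g_j$ such that

$$\min_{x\in C}\langle p,b(x)\rangle-f^*(p)=\min_{x\in C}f(\underline g(x)).$$

Let $s_j$ be the linear part of $p_jb_j$. Since $b_j\le g_j$, we have $(p_jg_j)^*(s_j)\le-p_jb_j(0)$. The dual value at $(p,s)$ is therefore at least $f(g(\bar x))-\varepsilon$. By the Young-Fenchel inequality it is at most $f(g(\bar x))$.

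The other assertions follow from the $\varepsilon$-optimality of $\bar x$. □

# 5 The location model with sets as existing facilities

Let $A_1,\dots,A_m\subseteq X$ be nonempty closed convex sets. Let $\gamma_1,\dots,\gamma_m$ be norms with $\gamma_j\le G\|\cdot\|$, and put

$$d_j(x)=\min_{y\in A_j}\gamma_j(x-y),\qquad d=(d_1,\dots,d_m).$$

Let $\Phi_1,\dots,\Phi_l$ be monotonic norms on $\mathbb R^m$, normalized by $\Phi_i(1,\dots,1)\le1$. The location problem is

$$\operatorname*{v-min}_{x\in C}\ \big(\Phi_1(d(x)),\dots,\Phi_l(d(x))\big).$$

The functions $f_i(y)=\Phi_i(y^+)$ are convex and componentwise increasing [13, Proposition 3]. By the normalization they satisfy (1). The $d_j$ are convex and $G$-Lipschitz, so Theorem 2 applies directly.

For Euclidean distances there is a further bound. Here a query $(j,x)$ returns the projection $\pi_j(x)$ of $x\in C$ onto $A_j$.

**Theorem 3.** *In the Euclidean case, let $\gamma_j=\|\cdot\|$ for all $j$ and let $0<\varepsilon<R$. Let $f$ and $\mu$ be as in Section 1. A certified $\varepsilon$-solution of $\min_Cf(d(x))$ can be found with*

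$$O\Big(\Big(m+m\Big(\frac{\mu R}\varepsilon\Big)^{2/3}+\frac{\sqrt m\,R}\varepsilon\Big)\log^3\Big(m+\frac R\varepsilon\Big)\Big)$$

*projections in expectation. In particular, the conclusions of Theorem 2 hold for the location problem with $\tilde O(m(R/\varepsilon)^{2/3}+\sqrt m\,R/\varepsilon)$ projections, for arbitrary normalized monotonic norms and any $l$.*

*Proof.* Let $g_j$ be the Moreau envelope of $d_j$ with parameter $\varepsilon$:

$$g_j(x)=\begin{cases}d_j(x)^2/(2\varepsilon),&d_j(x)\le\varepsilon,\\ d_j(x)-\varepsilon/2,&d_j(x)>\varepsilon.\end{cases}$$

It is convex and $1$-Lipschitz, and its gradient

$$\nabla g_j(x)=\frac{x-\pi_j(x)}{\max\{\varepsilon,d_j(x)\}}$$

is $1/\varepsilon$-Lipschitz. One projection thus answers one query to $g_j$.

Apply Theorem 1(b) with accuracy $\varepsilon/2$, so that $\alpha=2R/\varepsilon$ and $\beta=2R^2/\varepsilon^2$. We have $d_j-\varepsilon/2\le g_j\le d_j$. Moreover, the tangent of $g_j$ at $x$ lies below $\max\{0,T\}$, where $T$ is a tangent of $d_j$ at $x$. Since $0$ is also a known affine minorant of $d_j$, we may include it among the stored tangents. The resulting lower model for $d$ dominates $\underline g$, and (1) shows that the output is a certified $\varepsilon$-solution for $d$. □

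# 6 The biobjective Weber-minimax problem

Let $C$ be the Euclidean unit ball, and let $d_j$ be the Euclidean distance to $A_j$. The weighted sums of the Weber and minimax criteria with equal facility weights are

$$(P_{WM,\lambda})\qquad\min_{x\in C}\Big\{\frac{1-\lambda}m\sum_{j=1}^md_j(x)+\lambda\max_{1\le j\le m}d_j(x)\Big\},\qquad0\le\lambda\le1.$$

**Theorem 4.** *Let $m\ge2$ and $0<\varepsilon\le\max\{\lambda/5,\ 1/(18\sqrt m)\}$, and put*

$$Q=m(\lambda/\varepsilon)^{2/3}+\sqrt m/\varepsilon .$$

*(a) In every dimension, $(P_{WM,\lambda})$ can be solved to accuracy $\varepsilon$ with $O(Q\log^3(m+1/\varepsilon))$ projections in expectation.*

*(b) In sufficiently high dimension, consider a randomized algorithm that projects at most $N$ points of $C$ and, on every instance, returns an $\varepsilon$-optimal point with probability at least $3/4$. Then $N=\Omega(Q)$.*

*Proof.* The restriction on $\varepsilon$ implies $Q\ge m$. For (a), apply Theorem 3 to

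$$f(y)=\frac{1-\lambda}m\sum_jy_j+\lambda\max_jy_j,$$

with $w_j=(1-\lambda)/m$ and $\mu=\max\{\lambda,\varepsilon\}$.

For (b) we adapt the hidden chains of [5] and [14] to projections.

*The chains.* Fix positive integers $r$ and $T$, and put $c=1/(3T^{3/2}r^{1/2})$. Divide the coordinates into $rT$ blocks of length $n$. For $1\le i\le r$ and $1\le t\le T$, let $v_{i,t}$ be supported on its own block, with independent uniform entries $\pm n^{-1/2}$. Write

$$s_{i,t}(x)=\langle v_{i,t},x\rangle,\qquad s_{i,0}=3Tc .$$

The *link* $(i,t)$ is the half-space $\{s_{i,t-1}-s_{i,t}\le c\}$. All links contain the unit vector $3Tc\sum_{i,t}v_{i,t}$.

We assign each link to one facility, independently of the vectors $v_{i,t}$. Each facility receives links from only one chain $i$ and with only one parity of $t$. The set $A_j$ is the intersection of its links, or the whole space if it has none. The optimal value is then zero.

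The normals of the links of one facility are orthogonal and have length at most $\sqrt2$. The projection onto $A_j$ therefore corrects each violated link separately. With $e_{i,t}=(s_{i,t-1}-s_{i,t}-c)^+$, we get

$$d_j(x)^2\ge\frac12\sum_{(i,t)\text{ assigned to }j}e_{i,t}(x)^2. \tag{14}$$

Telescoping along a chain shows that

$$|s_{i,T}(x)|\le c/2\quad\Longrightarrow\quad\sum_{t=1}^Te_{i,t}(x)\ge Tc. \tag{15}$$

*A simulated oracle.* Keep a counter $t_i$ for each chain, initially zero. If the queried facility contains the link $(i,t_i+1)$, increase $t_i$ by one and disclose the new vector $v_{i,t_i}$. Then return the projection onto the intersection of those links of the facility that have $t\le t_i$.

In this simulation, undisclosed vectors are independent of the history. Suppose a point $x\in C$ is chosen while $v_{i,t}$ is undisclosed. Hoeffding's inequality gives

$$\Pr\big(|s_{i,t}(x)|>c/2\big)\le2e^{-nc^2/8}.$$

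We may assume $N\le mT$. For large $n$, with probability at least $11/12$, none of these events occurs for any query point or for the output. In that case each omitted link involves two undisclosed vectors and is satisfied. The simulated answers then equal the true ones.

*First instance.* Suppose $\varepsilon\le\lambda/5$. Put $m'=\lfloor m/2\rfloor$, $r=1$ and $T=\lfloor(\lambda/(5\varepsilon))^{2/3}\rfloor$. Assign each odd link independently and uniformly to one of the first $m'$ facilities. Assign each even link in the same way to one of the next $m'$ facilities.

When the counter reaches $t$, the location of link $t+1$ is independent of the history. Until it is found, each answer reveals only whether the queried facility contains it. With conditional probability at least $1/2$, finding it takes at least $m'/2$ queries. Comparison with a binomial variable shows that, with probability at least $1/2$, reaching $T$ takes at least $m'T/4$ queries.

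If $N<m'T/4$, then with probability at least $1/2-1/12>1/4$ the output satisfies the hypothesis of (15). Some link is then violated by at least $c$. By (14), the objective value is at least $\lambda c/\sqrt2>\varepsilon$. The algorithm therefore fails with probability greater than $1/4$ on some fixed instance. Hence

$$N=\Omega\big(m(\lambda/\varepsilon)^{2/3}\big).$$

*Second instance.* Suppose $\varepsilon\le1/(18\sqrt m)$. Put $r=\lfloor m/2\rfloor$ and $T=\lfloor1/(18\varepsilon\sqrt m)\rfloor$. Give the odd links of chain $i$ to $A_{2i-1}$ and its even links to $A_{2i}$.

If $N<rT/2$, more than $r/2$ counters remain below $T$. With probability at least $11/12$, (15) applies to the output in each of these chains. By (14) and the Cauchy-Schwarz inequality,

$$d_{2i-1}+d_{2i}\ge c\sqrt{T/2}$$

for each of them. The objective is at least the mean distance. Since $m/3\le r\le m/2$, it exceeds

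$$\frac r{2m}\,c\sqrt{T/2}\ge\frac1{18T\sqrt m}\ge\varepsilon .$$

Hence $N=\Omega(\sqrt m/\varepsilon)$.

At least one of the two instances is available. If one is not, the corresponding term of $Q$ is $O(m)$, while the other instance gives $N=\Omega(m)$. This proves (b). □

*Remark 2.* By truncation and Markov's inequality, (b) also bounds the expected number of projections of an algorithm that is always correct. Taking $\lambda=1$ shows that the bound of Theorem 3 for arbitrary monotonic norms is optimal in the worst case, up to logarithms.

*Remark 3.* The steps that use no queries involve convex auxiliary problems built from $f$ and the stored affine functions. We have not bounded their arithmetic cost. Whether the running times of [2] and [3] can be attained for an arbitrary outer function is not settled here.
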